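\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\F}{\mathbb F_q}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rh}{\rho_{\mathrm m}}
\title{A Short Proof of Maximal-Correlation Secrecy for Low-Rank Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the secrecy bounds of Cohen, D'Oliveira, and Sprintson for outsourcing matrix multiplication over $\F$ to one server. For independent uniform $n\times n$ inputs and $1\le r<n$, independent masks drawn uniformly from the matrices of rank at most $r$, or as products of uniform factors of inner dimension $r$, keep the maximal correlation between the inputs and the server's view at or below $q^{-r}$. For a uniform input and $r\le n-2$, no input-independent additive mask of rank at most $r$ achieves less than $(q^{2n-r}-2q^n+1)/(q^n-1)^2$, even with secret input-independent invertible transformations. Our proof of the rank-ball bound conditions once on all but one column of the mask and once on all but one row. It uses no normal forms, block decompositions, or counts of matrices. The lower bound is read off from the covariance identity that underlies the upper bound, with no separate moment computation.
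\end{abstract}

\noindent\textbf{Index Terms:} Matrix multiplication, secure outsourcing, maximal correlation, rank metric.

\section{Introduction}
\label{sec:intro}

We consider a user who asks one server to multiply two private matrices $A,B\in\F^{n\times n}$. The user hides each matrix by adding a random mask of rank at most $r$, and removes the effect of the masks from the server's answer with $O(n^2r)$ field operations. The question is how well a server of unlimited computational power can estimate functions of $A$ and $B$.

Cohen, D'Oliveira, and Sprintson~\cite{CDS} answer this question for independent uniform inputs in terms of maximal correlation. Their main result has two halves. For $1\le r<n$, both a uniform element of the rank ball and a product of uniform factors give maximal correlation at most $q^{-r}$~\cite[Thm.~4]{CDS}. For $r\le n-2$, every input-independent mask of rank at most $r$ obeys a nearly matching lower bound~\cite[Thm.~5]{CDS}. We restate the two halves as Theorems~\ref{thm:rho} and~\ref{thm:converse} and prove them with the same hypotheses and constants.

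Most of the work in~\cite{CDS} lies in two computations. The first bounds a character sum over the rank ball. It puts the character in normal form, splits the mask into four blocks, and separates cases by the rank of the largest block. It then puts that block in normal form, evaluates a bilinear character sum to reach a sum over smaller matrices, and counts extensions to compare the result with the size of the ball. The second finds the mean, variance, and mixed moment of the size of a kernel by sorting pairs of vectors into four types.

We remove both computations. The first is replaced by one observation: given the other columns, a column of a uniform rank-ball mask $R$ is uniform on a subspace of dimension at least $r$, and likewise for rows (Lemma~\ref{lem:column}). If a character $\chi_H$ is indexed by a matrix $H$ with a nonzero column $h$, this observation gives
\begin{equation}\label{eq:chain}
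|\E[\chi_H(R)]|\ \le\ \Pr[h^TR=0]\ \le\ q^{-r}.
\end{equation}
The first inequality is the observation for a column, and the second is the observation for a row. For the lower bound, we write the test function $f$ as a sum of rank-one characters. The identity already used for the upper bound then shows that its correlation under a mask $K$ is $\E[f(K)]/f(0)$, which gives the stated fraction.

\subsection{Related Work}

Maximal-correlation secrecy is due to Li and El~Gamal~\cite{LE}, and the spectral description of maximal correlation is classical~\cite{Wit}. From~\cite{CDS} we keep the reduction to characters, the short calculation for uniform factors, the passage from one input to two, and, up to an affine change, the test function for the lower bound. All of these are proved below. The calculation for uniform factors also appears, over prime fields, in work on worst-case to average-case reductions~\cite[Claim~3.1]{GNS}.

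Delsarte~\cite{Del} evaluated the character sums over matrices of each fixed rank. Their magnitudes are compared in~\cite{BCIM,CG} through estimates for alternating series. The expansion of $q^{-\rank(M)}$ in characters of rank at most one, which we use for the lower bound, is the first nontrivial case of Delsarte's formula; see also~\cite[Lemma~8]{KKRR}. The closest precedent for Lemma~\ref{lem:column} is the work of Beelen and Ghorpade~\cite[Thm.~3.2]{BG} on hyperplane sections of the rank ball. They delete a row from a matrix of fixed rank, count its completions in four cases, and sum the resulting recurrence over the ranks. We condition inside the whole ball, where the completions always form a subspace, and so need no recurrence. Our contribution is the argument~\eqref{eq:chain} and the derivation of both bounds from one identity.

\section{Main Results}
\label{sec:results}

The server follows the protocol and has no computational limits. This section gives the model and the statements from~\cite{CDS}, and Section~\ref{sec:proofs} proves them.

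\subsection{Low-Rank Masking}

The user draws secret masks $R,S\in\F^{n\times n}$ of rank at most $r$ and uploads $X=A+R$ and $Y=B+S$. The server answers with $Z=XY$, so its complete view is $\mathcal T=(X,Y,Z)$. From stored factorizations of the masks, the user obtains $AB=Z-AS-RB-RS$ in $O(n^2r)$ field operations.

\begin{definition}[\cite{CDS}]
A \emph{Low-Rank Ball} mask is uniform on $\{M\in\F^{n\times n}:\rank(M)\le r\}$. A \emph{Low-Rank Factors} mask is a product $UV$ of independent uniform matrices $U\in\F^{n\times r}$ and $V\in\F^{r\times n}$.
\end{definition}

\subsection{Maximal-Correlation Secrecy}

We measure leakage by the strongest correlation between a function of the data and a function of the observation.

\begin{definition}[\cite{LE}]
For real random variables $F,G$ of positive variance, put $\Corr(F,G)=\Cov(F,G)/\sqrt{\Var(F)\Var(G)}$. The \emph{maximal correlation} of data $M$ and an observation $\mathcal T$ is
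\[
\rh(M;\mathcal T)=\sup_{f,g}|\Corr(f(M),g(\mathcal T))|,
\]
where $f,g$ range over the real functions for which both variances are positive.
\end{definition}

The first half of the result is an upper bound for the two kinds of mask.

\begin{theorem}[{\cite[Thm.~4]{CDS}}]\label{thm:rho}
Let $1\le r<n$ and let $A,B,R,S$ be mutually independent. Suppose that $A,B$ are uniform on $\F^{n\times n}$ and that $R,S$ are both Low-Rank Ball masks or both Low-Rank Factors masks with parameter $r$. Then
\[
\rh((A,B);\mathcal T)=\rh(A;X)\le q^{-r}.
\]
For Low-Rank Factors, the inequality is an equality.
\end{theorem}

The second half is a lower bound for arbitrary input-independent masks. The mask and the two transformations in it may depend on one another.

\begin{theorem}[{\cite[Thm.~5]{CDS}}]\label{thm:converse}
Let $r\le n-2$ and let $A$ be uniform on $\F^{n\times n}$. Suppose that the triple $(L_1,L_2,K)$ of $n\times n$ matrices is independent of $A$, with $L_1,L_2$ invertible and $\rank(K)\le r$ almost surely. Then $X=L_1(A+K)L_2$ satisfies
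\begin{equation}\label{eq:lower}
\rh(A;X)\ge\frac{q^{2n-r}-2q^n+1}{(q^n-1)^2}\ge q^{-r}\bigl(1-2q^{r-n}\bigr)\ge\frac{q^{-r}}2.
\end{equation}
\end{theorem}

Enlarging the data or the observation cannot decrease maximal correlation, so~\eqref{eq:lower} also bounds $\rh((A,B);\mathcal T)$ for every view $\mathcal T$ that includes $X$. Within this class of schemes, both kinds of mask are therefore optimal up to a factor of two when $r\le n-2$, and up to a factor $1+o(1)$ when $r=o(n)$.

\section{Proofs}
\label{sec:proofs}

Fix a nontrivial additive character $\psi$ of $\F$. A nonzero linear form on a vector space over $\F$ takes all values equally often, so $\psi$ of such a form averages to zero. In particular, the functions $\chi_H(M)=\psi(\sum_{i,j}H_{ij}M_{ij})$, for $H\in\F^{d\times e}$, form an orthonormal basis for the complex functions on $\F^{d\times e}$ under the uniform distribution. We write $f=\sum_H\hat f(H)\chi_H$ and, for a random matrix $K$, we put $\lambda_K(H)=\E[\chi_H(K)]$. The first lemma is standard.

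\begin{lemma}\label{lem:cov}
Let $A$ be uniform on $\F^{d\times e}$ and let $K$ be independent of $A$. For all real functions $f,g$,
\begin{equation}\label{eq:cov}
\Cov(f(A),g(A+K))=\sum_{H\ne0}\overline{\hat f(H)}\,\hat g(H)\,\lambda_K(H).
\end{equation}
If $K$ and $-K$ have the same distribution, then $\rh(A;A+K)=\max_{H\ne0}|\lambda_K(H)|$.
\end{lemma}

\begin{proof}
Both $A$ and $A+K$ are uniform, and $\E[\overline{\chi_G(A)}\chi_H(A+K)]=\lambda_K(H)\mathbf 1\{G=H\}$. Expanding $f=\overline f$ and $g$ gives~\eqref{eq:cov}. Taking $K=0$ shows that $\Var(f(A))=\sum_{H\ne0}|\hat f(H)|^2$, so Cauchy--Schwarz bounds every correlation by $\max_{H\ne0}|\lambda_K(H)|$ in absolute value. If $K$ and $-K$ have the same distribution, then $\lambda_K(-H)=\lambda_K(H)$, and $f=g=\chi_H+\chi_{-H}$ has correlation $\lambda_K(H)$ for each $H\ne0$.
\end{proof}

\begin{lemma}\label{lem:column}
Given all its other columns, a column of a Low-Rank Ball mask is uniform on a subspace that contains those columns and has dimension at least $r$. The same is true for rows.
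\end{lemma}

\begin{proof}
The column is uniform on the vectors that keep the rank at most $r$. If the other columns have rank $r$, these vectors form their span. If they have smaller rank, these vectors form all of $\F^n$. Transposition gives the statement for rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
For both kinds of mask, $R$ and $-R$ have the same distribution, so Lemma~\ref{lem:cov} gives $\rh(A;X)=\max_{H\ne0}|\lambda_R(H)|$.

For Low-Rank Ball, choose an entry $H_{ij}\ne0$ and let $h$ be column $j$ of $H$. Condition on all columns of $R$ except column $j$. By Lemma~\ref{lem:column}, this column is a uniform vector $w$ in a subspace $W$ that contains every column of $R$. Since $\chi_H(R)$ is $\psi(h^Tw)$ times a fixed number of modulus one, its conditional mean is zero unless $h^TW=0$. Hence
\begin{equation}\label{eq:ball}
|\lambda_R(H)|\le\Pr[h^TW=0]\le\Pr[h^TR=0].
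\end{equation}
To bound the last probability, condition instead on all rows of $R$ except row $i$. By Lemma~\ref{lem:column}, this row is uniform on at least $q^r$ vectors. Since $h_i\ne0$, at most one of them gives $h^TR=0$. Thus $|\lambda_R(H)|\le q^{-r}$.

For Low-Rank Factors, $\chi_H(UV)=\chi_{U^TH}(V)$. Averaging over $V$ gives $\lambda_R(H)=\Pr[U^TH=0]=q^{-r\rank(H)}$, whose maximum over $H\ne0$ is $q^{-r}$.

Finally, $Z$ is a function of $(X,Y)$ and can be dropped from $\mathcal T$. Apply Lemma~\ref{lem:cov} to the $n\times2n$ input $(A,B)$ with mask $(R,S)$, for which $\lambda_{(R,S)}(H,H')=\lambda_R(H)\lambda_R(H')$. Since $|\lambda_R|\le1$ and $\lambda_R(0)=1$, the largest modulus over $(H,H')\ne(0,0)$ is again $\max_{H\ne0}|\lambda_R(H)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
For $M\in\F^{n\times n}$, let
\[
f(M)=\sum_{u,v\in\F^n\setminus\{0\}}\psi(u^TMv)=q^{2n-\rank(M)}-2q^n+1.
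\]
The second equality holds because the sum over all $u,v$ is $q^n|\ker M|$, and each of the $2q^n-1$ omitted terms is $1$. Thus $f$ is real and depends only on the rank, so $f(X)=f(A+K)$.

Each rank-one matrix is $uv^T$ for exactly $q-1$ pairs $(u,v)$, so $f=(q-1)\sum_{\rank(H)=1}\chi_H$. Hence~\eqref{eq:cov} reads
\[
\Cov(f(A),f(A+K))=(q-1)^2\sum_{\rank(H)=1}\lambda_K(H)=(q-1)\,\E[f(K)].
\]
The case $K=0$ shows that the common variance of $f(A)$ and $f(A+K)$ is $(q-1)f(0)>0$. Since $\rank(K)\le r$,
\[
\rh(A;X)\ge\Corr(f(A),f(X))=\frac{\E[f(K)]}{f(0)}\ge\frac{q^{2n-r}-2q^n+1}{(q^n-1)^2}.
\]
The other two inequalities in~\eqref{eq:lower} follow from $(q^n-1)^2\le q^{2n}$ and $q^{n-r}\ge4$.
\end{proof}

\begin{remark}
The proof in~\cite{CDS} also finds the exact maximal correlation for Low-Rank Ball. It is not needed above, but it follows from the first inequality in~\eqref{eq:ball}, which is an equality when $h$ is the only nonzero column of $H$. The event $h^TW=0$ says that the other $n-1$ columns of $R$ lie in the hyperplane $h^\perp$ and have rank $r$, and column $j$ then has $q^r$ possible values. Therefore $\rh(A;X)=q^rC_{n-1}(r)/V_n(r)$, where $C_{n-1}(r)$ is the number of $(n-1)\times(n-1)$ matrices of rank $r$ and $V_n(r)$ is the number of $n\times n$ matrices of rank at most $r$.
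\end{remark}

\end{document}
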